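# A Note on Restricted Isometries with a Prescribed Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many null vectors of an $m\times N$ matrix $A$ must be examined together to decide whether some preconditioned matrix $MA$ has a small restricted isometry constant $\delta_k$. If any $\lceil m/\varepsilon^2\rceil$ null vectors are annihilated by a matrix with $\delta_k\le\delta<1$, then some $MA$ has $\delta_k<\delta+\varepsilon$. The order $m$ cannot be lowered when $N\ge km$ and $m\ge C\delta^{-2}k\ln(eN/k)$. We also bound the best restricted condition number of $MA$ in terms of the $\ell_2$-null space constant of $A$. The loss is at most a factor $\sqrt m$, and this factor is asymptotically attained.

---

An $s$-sparse vector $\mathbf x\in\mathbb C^N$ is usually reconstructed from $\mathbf y=A\mathbf x\in\mathbb C^m$ through the program

$$(\mathrm P_1)\qquad \underset{\mathbf z\in\mathbb C^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to }A\mathbf z=\mathbf y.$$

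The standard guarantees involve the restricted isometry constants of Candès and Tao [3],

$$\delta_k(A):=\max\big\{\|A_K^*A_K-I\|_2:\ \mathrm{card}(K)\le k\big\}.$$

Foucart [6] proved that every $s$-sparse vector is recovered when $\delta_{2s}<3/(4+\sqrt6)\approx0.4652$. Cai and Zhang [2] later reached $\delta_{2s}<1/\sqrt2$, which is optimal by the examples of Davies and Gribonval [4].

The proofs in [6] fix one vector $\mathbf v\in\ker A$, and then use only the equation $A\mathbf v=0$ and the bound on $\delta_{2s}$. They therefore apply under a weaker hypothesis: *each null vector of $A$ is annihilated by some matrix with $\delta_{2s}\le\delta$, which may depend on the vector.* To state what they give, let $\rho_k(V)$ denote, for a subspace $V$ of $\mathbb C^N$, the smallest $\rho$ such that

$$\|\mathbf v_K\|_2\le\frac{\rho}{\sqrt k}\,\|\mathbf v_{\overline K}\|_1\qquad\text{for all }\mathbf v\in V\text{ and all }K\text{ with }\mathrm{card}(K)\le k.\tag{1}$$

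Under the weaker hypothesis with $\delta<1$, the proof of Case 4) of [6, Proposition 2] yields

$$\rho_s(\ker A)\le\frac{1+\sqrt2}{2}\,\frac{\delta}{1-\delta}.\tag{2}$$

In turn, $\rho_s(\ker A)<1$ implies the null space property, which characterizes $s$-sparse recovery by $(\mathrm P_1)$, see [8].

Is the weaker hypothesis really weaker? The matrices that annihilate all of $\ker A$ are the preconditioned matrices $MA$, so the issue is whether good matrices attached to the individual null vectors can be merged into one good matrix $MA$. If not, *how many null vectors must be treated at a time?* The answer is a number proportional to $m$.

**Theorem 1.** *Let $0<\delta<1$ and $1\le k\le N$.*

1) *Let $A$ be an $m\times N$ matrix and let $\varepsilon>0$. If any $\lceil m/\varepsilon^2\rceil$ vectors of $\ker A$ are annihilated by a common matrix with $\delta_k\le\delta$, then*
$$\delta_k(MA)<\delta+\varepsilon\qquad\text{for some matrix }M.$$

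2) *There is an absolute constant $C$ with the following property. If $m\ge C\delta^{-2}k\ln(eN/k)$, $N\ge km$, and $j\ge1$, then there is an $m\times N$ matrix $A$ such that any $j$ vectors of $\ker A$ are annihilated by a common matrix with $\delta_k\le\delta$, and yet*
$$\delta_k(MA)\ge1-\frac{3200\,j}{\delta^2m}\qquad\text{for every matrix }M.$$

Take for instance $k=2s$, $\delta=1/3$, and $j=1$ in Part 2). The number of rows can be of the optimal order $s\ln(eN/s)$, and the theorem of [6], applied vector by vector, shows that $A$ allows $s$-sparse recovery. Nevertheless, every matrix with the same null space has $\delta_{2s}\ge1-O(1/m)$.

It is known that recovery can succeed for matrices that are not themselves good restricted isometries [4, 10]. The closest earlier result is due to Cahill, Chen, and Wang [1], who showed that a matrix with the null space property need not share its null space with a good restricted isometry. That property is much weaker than the hypothesis considered here, even with $j=1$. For example, the line spanned by $(1,\frac2{N-1},\dots,\frac2{N-1})$ has the null space property of order $s$ when $N\ge4s$, but it has $\rho_s\ge\sqrt s/2$, so for large $s$ it is already excluded by (2). The obstruction in Theorem 1 is invisible on every subspace of dimension $j$. Kashin and Temlyakov [9] compared the restricted isometry property with a width condition related to (1). We are not aware of an earlier local-to-global statement such as Part 1), or of a sharp converse to (2).

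All statements and proofs below hold equally over $\mathbb R$. It is convenient to use a scale-free version of $\delta_k$. For a matrix $B$ with $N$ columns and a subspace $V$ of $\mathbb C^N$, we set

$$\gamma_k(B):=\frac{\max\|B\mathbf z\|_2}{\min\|B\mathbf z\|_2},\qquad \gamma_k(V):=\inf_{BV=\{0\}}\gamma_k(B),\qquad \gamma_{k,j}(V):=\sup_{W\subseteq V,\ \dim W\le j}\gamma_k(W).$$

The maximum and the minimum run over $k$-sparse unit vectors, and $\gamma_k(B)=\infty$ if the minimum vanishes. Optimizing the scale of $B$ gives, for $V=\ker A$,

$$\inf_M\delta_k(MA)=1-\frac{2}{\gamma_k(V)^2+1}=\tanh\big(\ln\gamma_k(V)\big).\tag{3}$$

Theorem 1 will be deduced from three propositions. The first is the local-to-global inequality, the second is a converse to (2), and the third supplies the examples.

**Proposition 2.** *If $V$ is the null space of an $m\times N$ matrix, then, for every $j\ge1$,*

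$$\gamma_k(V)\le\Big(1+\sqrt{m/j}\Big)\,\gamma_{k,j}(V).$$

**Proposition 3.** *If $V$ is the null space of an $m\times N$ matrix, if $n:=\dim V$, and if $\rho_k(V)<\infty$, then*

$$\gamma_k(V)\le1+\rho_k(V)\,\min\Big[\sqrt m,\ 2\sqrt n,\ \sqrt{N/k}\Big].$$

**Proposition 4.** *Let $d$ be a power of two, and let $N\ge2kd$, $d^{-1/2}\le\eta\le1/20$, and $0<\varepsilon\le1/40$. Suppose that some $m'\times N$ matrix $\Gamma$ satisfies $\delta_{2k}(\Gamma)\le\varepsilon$. Then there is a $(d+m')\times N$ matrix whose null space $V$ has the following properties, for every $j\ge1$:*

1) $\gamma_k(V)\ge\eta\sqrt d$;

2) $\rho_k(V)\le(\eta+3\varepsilon)/(1-\eta-3\varepsilon)$;

3) *any $j$ vectors of $V$ are annihilated by a common matrix with $\delta_k\le5\eta\sqrt j+4\varepsilon$;*

4) $\gamma_{k,j}(V)\le\big(\eta\sqrt j+2/\sqrt\varepsilon\big)/(1-10\varepsilon)^2$.

A real matrix $\Gamma$ with $\delta_{2k}(\Gamma)\le\varepsilon$ exists whenever

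$$m'\ge C_0\,\varepsilon^{-2}k\ln(eN/k),\tag{4}$$

where $C_0$ is an absolute constant, see [7, Theorem 9.2].

*Proof of Theorem 1.* For Part 1), put $V=\ker A$ and $j=\lceil m/\varepsilon^2\rceil$. The hypothesis gives $\tanh(\ln\gamma_{k,j}(V))\le\delta$, and Proposition 2 gives $\ln\gamma_k(V)\le\ln\gamma_{k,j}(V)+\ln(1+\varepsilon)$. Since $\tanh$ is increasing and $1$-Lipschitz, and since $\ln(1+\varepsilon)<\varepsilon$, the result follows from (3).

For Part 2), we prove slightly more. We assume only that $C\delta^{-2}k\ln(eN/k)\le m\le N$, and we put $\mu:=\min[m,N/k]$. We claim that there is an $m\times N$ matrix whose null space $V$ has the required property on families of $j$ vectors and satisfies

$$\rho_k(V)\le\delta\qquad\text{and}\qquad\gamma_k(V)\ge\frac{\delta}{40}\sqrt{\frac\mu j}.\tag{5}$$

Let $\varepsilon:=\delta/40$, and choose $C$ so that (4) holds for all $m'\ge m/2$. If $\delta\sqrt{\mu/j}\le40$, any $m\times N$ matrix with $\delta_{2k}\le\varepsilon$ is suitable, the bound on $\rho_k$ coming from (11) and (13) below. Otherwise, take a power of two $d\in(\mu/4,\mu/2]$, and set $m':=m-d$ and $\eta:=\delta/(20\sqrt j)$. Then $N\ge2kd$ and $\eta\sqrt d>\delta\sqrt{\mu/j}/40>1$, so Proposition 4 applies. Its first three items prove the claim, because $\eta+3\varepsilon\le\delta/8$ and $5\eta\sqrt j+4\varepsilon\le\delta$. When $N\ge km$, we have $\mu=m$, and (3) and (5) give

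$$\delta_k(MA)\ge1-\frac2{\gamma_k(V)^2}\ge1-\frac{3200\,j}{\delta^2m}.\qquad\square$$

The same examples show that the leading constants in front of $\sqrt{m/j}$ in Proposition 2 and in front of $\sqrt m$ in Proposition 3 are exact.

**Corollary 5.** *Let $k\ge1$ and $0<\theta<1$. There are an integer $j$ and a sequence of matrices, with $m\to\infty$ rows, whose null spaces satisfy $\rho_k(V)<1$, $\gamma_k(V)<\infty$, $\gamma_k(V)\to\infty$, and*

$$\gamma_k(V)\ge\theta\Big(1+\sqrt{m/j}\Big)\gamma_{k,j}(V),\qquad\gamma_k(V)\ge\theta\big(1+\rho_k(V)\sqrt m\big).$$

*Proof.* Fix $\eta$, $\varepsilon$, and $j$. Let $d\to\infty$ in Proposition 4, with $N=2kd$ and with $m'=O(\ln d)$ given by (4). Then $m/d\to1$, $\rho_k(V)\le1/7$, and $\gamma_k(V)\to\infty$, while $\gamma_k(V)$ is finite by Proposition 3. Moreover,

$$\liminf\frac{\gamma_k(V)}{(1+\sqrt{m/j})\,\gamma_{k,j}(V)}\ge\frac{(1-10\varepsilon)^2\,\eta\sqrt j}{\eta\sqrt j+2/\sqrt\varepsilon},\qquad\liminf\frac{\gamma_k(V)}{1+\rho_k(V)\sqrt m}\ge\frac{\eta\,(1-\eta-3\varepsilon)}{\eta+3\varepsilon}.$$

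Both bounds exceed $\theta$ if we choose first $\eta$ small, then $\varepsilon/\eta$ small, and then $j$ large. □

The three propositions rest on a dual description of $\gamma_k(V)$. It adapts to sparse vectors the criterion of Lindenstrauss and Pełczyński [11] for factorization through a Hilbert space. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 6.** *Let $V$ be the null space of an $m\times N$ matrix $A$. Call a triple of matrices $(X,Y,U)$ admissible if the columns of $X$ and $Y$ are $k$-sparse vectors of $\mathbb C^N$, if $Y\ne0$, if $\|U\|_2\le1$, and if the columns of $X-YU$ belong to $V$.*

1) *Every admissible triple satisfies $\gamma_k(V)\ge\|X\|_F/\|Y\|_F$.*

2) *If $0<g<\gamma_k(V)$, there is an admissible triple with $\|X\|_F=1$, $\|Y\|_F=1/g$, and $\|U\|_F^2\le m$, in which $X$ has no zero column.*

*Proof.* If $B$ annihilates $V$, then $BX=BYU$, so that $\|BX\|_F\le\|BY\|_F$. Estimating both sides column by column gives Part 1).

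For Part 2), we work in the real space of Hermitian $m\times m$ matrices. Let $\mathcal P$ be the positive semidefinite cone, and let $\mathcal C$ be the convex hull of the matrices $A\mathbf z\mathbf z^*A^*$, where $\mathbf z$ is a $k$-sparse unit vector. The set $\mathcal C$ is compact, and $g^{-2}\mathcal C-\mathcal P$ is closed and convex. If these two sets were disjoint, there would be a Hermitian matrix $G$ with

$$\min_{D\in\mathcal C}\mathrm{tr}(GD)>\sup_{D\in g^{-2}\mathcal C-\mathcal P}\mathrm{tr}(GD).$$

The supremum being finite, $G$ would be positive semidefinite. The matrix $B=G^{1/2}A$ would then satisfy $\gamma_k(B)<g$, which is impossible.

The two sets therefore meet. A common point provides matrices $X$ and $Y$ with nonzero $k$-sparse columns such that $\|X\|_F=1$, $\|Y\|_F=1/g$, and $(AX)(AX)^*\preceq(AY)(AY)^*$. Thus $(AY)^*\mathbf w\mapsto(AX)^*\mathbf w$ is a well-defined contraction on the range of $(AY)^*$. We extend it by zero on the orthogonal complement and call it $U^*$. Then $AX=AYU$, and $U$ is a contraction of rank at most $m$, so that $\|U\|_F^2\le m$. □

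In the next two proofs, we fix $0<g<\gamma_k(V)$ and a triple $(X,Y,U)$ as in Part 2) of Lemma 6. We denote the columns of $X$, $Y$, $U$ by $\mathbf x_i$, $\mathbf y_\ell$, $\mathbf u_i$, and we set

$$t_i:=\|\mathbf x_i\|_2>0,\qquad\mathbf v_i:=\mathbf x_i-Y\mathbf u_i\in V,\qquad\text{so that }\sum_it_i^2=1.$$

*Proof of Proposition 2.* We reduce the number of columns of $X$ to $j$, in the spirit of the computation of operator ideal norms with few vectors [13]. The tool is the following theorem of Marcus, Spielman, and Srivastava [12, Theorem 1.4]. If $\mathbf w_1,\dots,\mathbf w_j$ are independent random vectors, each taking finitely many values, with $\sum_h\mathbb E\,\mathbf w_h\mathbf w_h^*=I$ and $\mathbb E\|\mathbf w_h\|_2^2\le\tau$, then

$$\Big\|\sum_h\mathbf w_h\mathbf w_h^*\Big\|_2\le(1+\sqrt\tau)^2$$

with positive probability. The conclusion persists when $\sum_h\mathbb E\,\mathbf w_h\mathbf w_h^*\preceq I$, since the defect can be filled with deterministic vectors of squared norm at most $\tau$.

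Draw indices $i_1,\dots,i_j$ independently, the index $i$ having probability $t_i^2$, and put $\mathbf w_h:=\mathbf u_{i_h}/(t_{i_h}\sqrt j)$. Then

$$\sum_{h=1}^j\mathbb E\,\mathbf w_h\mathbf w_h^*=UU^*\preceq I,\qquad\mathbb E\|\mathbf w_h\|_2^2=\frac{\|U\|_F^2}{j}\le\frac mj.$$

Hence, for some choice of the indices, the matrix $U'$ with columns $\mathbf w_h$ satisfies $\|U'\|_2\le\lambda:=1+\sqrt{m/j}$. Let $X'$ have columns $\mathbf x_{i_h}/(t_{i_h}\sqrt j)$, so that $\|X'\|_F=1$. The columns of $X'-YU'$ lie in $W:=\mathrm{span}(\mathbf v_{i_1},\dots,\mathbf v_{i_j})\subseteq V$. The triple $(X',\lambda Y,U'/\lambda)$ is therefore admissible for $W$, and Lemma 6 gives $\gamma_{k,j}(V)\ge\gamma_k(W)\ge g/\lambda$. It remains to let $g$ tend to $\gamma_k(V)$. □

*Proof of Proposition 3.* Put $\rho:=\rho_k(V)$ and $K_i:=\mathrm{supp}(\mathbf x_i)$. From $\mathbf x_i=Y\mathbf u_i+\mathbf v_i$ and (1), we obtain

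$$1=\sum_i\langle\mathbf x_i,\mathbf x_i\rangle\le\|X\|_F\|YU\|_F+\sum_it_i\|(\mathbf v_i)_{K_i}\|_2\le\frac1g+\frac\rho{\sqrt k}\,\Sigma,\qquad\Sigma:=\sum_it_i\|(\mathbf v_i)_{\overline{K_i}}\|_1.\tag{6}$$

For any matrix $L$ of the same size as $U$, with columns $\mathbf l_i$, the sparsity of the $\mathbf y_\ell$ and the Cauchy–Schwarz inequality give

$$\sum_it_i\|Y\mathbf l_i\|_1\le\sqrt k\sum_{i,\ell}|L_{\ell,i}|\,t_i\,\|\mathbf y_\ell\|_2\le\frac{\sqrt k\,\|L\|_F}{g}.\tag{7}$$

We begin with the bound involving $m$, which plays here the role of John's theorem [13]. Outside $K_i$, the vector $\mathbf v_i$ coincides with $-Y\mathbf u_i$. Taking $L=U$ in (7) yields $\Sigma\le\sqrt{km}/g$, and (6) becomes $g\le1+\rho\sqrt m$.

For the bound involving $n$, note that $Z:=X-YU$ has rank at most $n$. Let $R$ be the orthogonal projection onto $(\ker Z)^\perp$. Then $\mathrm{tr}\,R\le n$, and

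$$Z=XR-YUR,\qquad X(I-R)=YU(I-R).\tag{8}$$

The first identity, together with (7) for $L=UR$, shows that

$$\Sigma\le\frac{\sqrt{kn}}g+\sum_{p=1}^N\ \sum_{i:\,p\notin K_i}t_i\,|(XR)_{p,i}|.\tag{9}$$

We estimate the double sum one row at a time. Let $\xi_p$ be the $p$-th row of $X$, let $Q_p$ be the coordinate projection onto $\{i:p\in K_i\}$, and let $R_p:=Q_pRQ_p$. We have $\xi_p=\xi_pQ_p$ and $0\preceq R_p\preceq I$. Since $\sum_it_i^2=1$, the square of the inner sum in (9) is at most

$$\|\xi_pR(I-Q_p)\|_2^2=\xi_p(R_p-R_p^2)\xi_p^*\le\mathrm{tr}(R_p)\,\xi_p(I-R_p)\xi_p^*=\mathrm{tr}(R_p)\,\|\xi_p(I-R)\|_2^2.$$

Furthermore, by the sparsity of the $\mathbf x_i$ and by the second identity in (8),

$$\sum_p\mathrm{tr}(R_p)=\sum_i\mathrm{card}(K_i)\,R_{i,i}\le kn,\qquad\sum_p\|\xi_p(I-R)\|_2^2=\|YU(I-R)\|_F^2\le\frac1{g^2}.$$

By the Cauchy–Schwarz inequality, the double sum in (9) is at most $\sqrt{kn}/g$. Hence $\Sigma\le2\sqrt{kn}/g$, and (6) becomes $g\le1+2\rho\sqrt n$. The first two bounds follow by letting $g$ tend to $\gamma_k(V)$.

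For the last bound, let $B$ be the orthogonal projection onto $V^\perp$, and put $q:=\rho^2N/k$. By (1), a unit vector $\mathbf v\in V$ satisfies $\|\mathbf v_K\|_2^2\le q\|\mathbf v_{\overline K}\|_2^2$, i.e. $\|\mathbf v_K\|_2^2\le q/(1+q)$, whenever $\mathrm{card}(K)\le k$. Consequently, $1/(1+q)\le\|B\mathbf z\|_2^2\le1$ for every $k$-sparse unit vector $\mathbf z$, and $\gamma_k(B)\le\sqrt{1+q}\le1+\sqrt q$. □

*Proof of Proposition 4.* We first record three standard facts. Let $\Omega$ be the convex hull of the $k$-sparse vectors of Euclidean norm at most one. For any matrix $B$, the inequality

$$|\langle(B^*B-I)\mathbf z,\mathbf z'\rangle|\le\delta_{2k}(B),\qquad\mathbf z,\mathbf z'\in\Omega,\tag{10}$$

holds for $k$-sparse vectors by definition, and extends by convexity.

Next, let $\mathbf w\in\ker\Gamma$, and split its entries into groups $K_0,K_1,\dots$ of size $k$, in order of decreasing modulus. Since $\sum_{h\ge1}\|\mathbf w_{K_h}\|_2\le\|\mathbf w\|_1/\sqrt k$, we have

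$$\|\mathbf w_{K_0}\|_2^2=-\langle(\Gamma^*\Gamma-I)\mathbf w,\mathbf w_{K_0}\rangle\le\varepsilon\|\mathbf w_{K_0}\|_2\big(\|\mathbf w_{K_0}\|_2+\|\mathbf w\|_1/\sqrt k\big),$$

and therefore

$$\|\mathbf w_K\|_2\le\frac\varepsilon{1-\varepsilon}\,\frac{\|\mathbf w\|_1}{\sqrt k}\qquad\text{whenever }\mathrm{card}(K)\le k.\tag{11}$$

Finally, suppose that a subspace $W$ satisfies, for some integer $r$ and some $\theta<1$,

$$\|\mathbf v_K\|_2\le\theta\,\frac{\|\mathbf v\|_1}{\sqrt r}\qquad\text{for all }\mathbf v\in W\text{ and }\mathrm{card}(K)\le r.\tag{12}$$

In view of $\|\mathbf v\|_1\le\sqrt r\|\mathbf v_K\|_2+\|\mathbf v_{\overline K}\|_1$, it then satisfies

$$\rho_r(W)\le\frac\theta{1-\theta}.\tag{13}$$

The construction starts from a pair of mutually incoherent bases, as in [5]. We scale the two bases unequally and repeat each coordinate $k$ times. Choose disjoint blocks $S_1,\dots,S_d,T_1,\dots,T_d\subseteq\{1,\dots,N\}$ of size $k$. From now on, $\mathbf x_i$ and $\mathbf y_i$ denote the indicator vectors of $S_i$ and $T_i$, divided by $\sqrt k$. For $\mathbf z\in\mathbb C^N$, define $\mathbf a=\mathbf a(\mathbf z)$ and $\mathbf b=\mathbf b(\mathbf z)$ in $\mathbb C^d$ by

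$$a_i:=\langle\mathbf z,\mathbf x_i\rangle,\qquad b_i:=\langle\mathbf z,\mathbf y_i\rangle,\qquad\text{and put}\qquad P\mathbf z:=\sum_{i=1}^d(a_i\mathbf x_i+b_i\mathbf y_i).$$

The orthogonal projection $P$ is an average of maps that permute the coordinates within each block and erase the remaining coordinates. It follows that $P\Omega\subseteq\Omega$ and that

$$\sqrt k\,\big(\|\mathbf a\|_1+\|\mathbf b\|_1\big)=\|P\mathbf z\|_1\le\|\mathbf z\|_1.\tag{14}$$

In particular, if $\mathbf z$ is a $k$-sparse unit vector, then $(I-P)\mathbf z\in2\Omega$, and (10) gives

$$\big|\,\|\Gamma(I-P)\mathbf z\|_2^2-\|(I-P)\mathbf z\|_2^2\,\big|\le4\varepsilon.\tag{15}$$

Let $H$ be the symmetric $d\times d$ Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $H^2=dI$. We define

$$A\mathbf z:=\big(\mathbf a-\eta H\mathbf b,\ \Gamma(I-P)\mathbf z\big),\qquad V:=\ker A.$$

A vector $\mathbf v$ belongs to $V$ exactly when $(I-P)\mathbf v\in\ker\Gamma$ and $P\mathbf v\in V_0$, where

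$$V_0:=\{\mathbf v:\ \mathbf v=P\mathbf v,\ \mathbf a(\mathbf v)=\eta H\mathbf b(\mathbf v)\}\subseteq V.$$

For Item 1), let $X$ and $Y$ have columns $\mathbf x_i$ and $\mathbf y_i$. The columns of $X+YH/(\eta d)$ belong to $V_0$. The triple $\big(X,\ Y/(\eta\sqrt d),\ -H/\sqrt d\big)$ is thus admissible, and Lemma 6 gives $\gamma_k(V)\ge\eta\sqrt d$.

For Item 2), observe that on $V_0$ we have $\mathbf a=\eta H\mathbf b$ and $\mathbf b=H\mathbf a/(\eta d)$. Since $\eta^2d\ge1$, this implies $\|\mathbf a\|_\infty\le\eta\|\mathbf b\|_1$ and $\|\mathbf b\|_\infty\le\eta\|\mathbf a\|_1$. With (14), we obtain

$$\|\mathbf v\|_\infty\le\frac\eta k\,\|\mathbf v\|_1\qquad\text{for all }\mathbf v\in V_0.\tag{16}$$

Now let $\mathbf v\in V$. We apply (16) to $P\mathbf v$ and (11) to $(I-P)\mathbf v$, whose $\ell_1$-norms are at most $\|\mathbf v\|_1$ and $2\|\mathbf v\|_1$. This shows that $V$ satisfies (12) with $r=k$ and $\theta=\eta+3\varepsilon$, and (13) gives the result.

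For Items 3) and 4), fix a subspace $W\subseteq V$ of dimension at most $j$, and put $W_0:=PW\subseteq V_0$. By (16), the space $W_0$ satisfies (12) with $r=2k$ and $\theta=2\eta$. The bound involving the dimension in Proposition 3 yields

$$\gamma_{2k}(W_0)\le1+\frac{4\eta\sqrt j}{1-2\eta}<1+5\eta\sqrt j.$$

Because $\tanh(\ln\gamma)\le\gamma-1$ for $\gamma\ge1$, it follows from (3) that some matrix $B_0$ annihilates $W_0$ and has $\delta_{2k}(B_0)\le5\eta\sqrt j$. The matrix $B$ given by

$$B\mathbf z:=\big(B_0P\mathbf z,\ \Gamma(I-P)\mathbf z\big)$$

annihilates $W$. If $\mathbf z$ is a $k$-sparse unit vector, then $P\mathbf z\in\Omega$, so (10) and (15) give $\big|\|B\mathbf z\|_2^2-1\big|\le5\eta\sqrt j+4\varepsilon$. This proves Item 3).

For Item 4), let $\Pi$ be the orthogonal projection onto $W_0$, and let

$$J:=\{i:\ \|\Pi\mathbf x_i\|_2\ge1-10\varepsilon\}.$$

From $\sum_i\|\Pi\mathbf x_i\|_2^2\le\mathrm{tr}\,\Pi\le j$, we get $\mathrm{card}(J)\le j/(1-10\varepsilon)^2$. This time we annihilate $W$ with

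$$B\mathbf z:=\Big((\mathbf a-\eta H\mathbf b)_J,\ \ \varepsilon^{-1/2}(P-\Pi)\mathbf z,\ \ \varepsilon^{-1/2}\,\Gamma(I-P)\mathbf z\Big).$$

Let $\mathbf z$ be a $k$-sparse unit vector. By (14), we have $\|\mathbf a\|_1+\|\mathbf b\|_1\le1$. By (15), the squared norms of the last two components of $B\mathbf z$ add up to $\varepsilon^{-1}\|(I-\Pi)\mathbf z\|_2^2$, with an error of at most $4$. Hence

$$\|B\mathbf z\|_2\le1+\eta\sqrt{\mathrm{card}(J)}+\sqrt{\varepsilon^{-1}+4}\le\frac{\eta\sqrt j+2/\sqrt\varepsilon}{1-10\varepsilon}.$$

It remains to show that $\|B\mathbf z\|_2\ge1-10\varepsilon$. If $\|(I-\Pi)\mathbf z\|_2^2\ge5\varepsilon$, the last two components already give $\|B\mathbf z\|_2\ge1$. Otherwise,

$$\|\mathbf a\|_2^2+\|\mathbf b\|_2^2\ge\|\Pi\mathbf z\|_2^2>1-5\varepsilon.$$

Since $\|\mathbf a\|_1+\|\mathbf b\|_1\le1$, one entry of $(\mathbf a,\mathbf b)$ has modulus larger than $1-5\varepsilon$, and the moduli of the other entries add up to less than $5\varepsilon$. Let $\mathbf e$ be the vector $\mathbf x_i$ or $\mathbf y_i$ that corresponds to the large entry. From $\Pi\mathbf z=\Pi P\mathbf z$, we deduce

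$$\|\Pi\mathbf e\|_2\ge\|\Pi\mathbf z\|_2-5\varepsilon\ge1-10\varepsilon\ge3/4.$$

On the other hand, every $\mathbf v\in V_0$ has $\|\mathbf a(\mathbf v)\|_2=\eta\sqrt d\,\|\mathbf b(\mathbf v)\|_2\ge\|\mathbf b(\mathbf v)\|_2$, so that $\|\Pi\mathbf y_i\|_2\le1/\sqrt2<3/4$ for all $i$. Thus $\mathbf e=\mathbf x_i$ with $i\in J$, and

$$\|B\mathbf z\|_2\ge|a_i|-\eta\|\mathbf b\|_1\ge1-10\varepsilon.\qquad\square$$

**Remark.** Proposition 3 can be expressed through the constant $\rho_s$ that appears in (2). Suppose that $2s\le N$ and that $\rho:=\rho_s(\ker A)<1$. Let $S\subseteq K$ index the $s$ and the $2s$ largest entries of a null vector $\mathbf v$. Then $\|\mathbf v_K\|_2\le\sqrt2\|\mathbf v_S\|_2$ and $\|\mathbf v_{\overline S}\|_1\le\rho\|\mathbf v_{\overline S}\|_1+\|\mathbf v_{\overline K}\|_1$, whence $\rho_{2s}(\ker A)\le2\rho/(1-\rho)$. This has two consequences.

- If $\rho\le1/2$, then $\gamma_{2s}(\ker A)\le3\sqrt m$, so some $MA$ has $\delta_{2s}<1-1/(6m)$. The order $1/m$ cannot be improved in general, by Theorem 1 and (2).
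- If $\rho\le1/(4\sqrt n)$, where $n=\dim\ker A\ge1$, then $\gamma_{2s}(\ker A)\le7/3<1+\sqrt2$, so some $MA$ satisfies the condition $\delta_{2s}<1/\sqrt2$ of [2].

Moreover, (5) with $j=1$ shows that, among null spaces with $\rho_k\le\delta$, the bound of Proposition 3 is optimal up to an absolute factor for all sizes with $C\delta^{-2}k\ln(eN/k)\le m\le N$. We have not determined the best dependence on $\varepsilon$ in Part 1) of Theorem 1.
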